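# Variable Metric Proximal Gradient Method with Diagonal Stepsizes Cannot Match FISTA on High-Dimensional Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The *variable metric proximal gradient* method (VM-PG) with a diagonal metric is often as fast as FISTA in experiments. We prove that no rule for choosing the diagonal metric attains FISTA's worst-case rate $O(T^{-2})$ on smooth convex functions. Here $T$ counts all evaluations, including rejected trial steps, and the dimension grows with $T$. The rule may be adaptive and randomized, and may use unlimited memory and computation.

For arbitrary rules, the gap we prove is a factor $(\log T)^{1/2-o(1)}$. In two settings it is polynomial. If a line search keeps the objective at or below its initial value, the error is $\Omega(T^{-9/5})$. If the rule is deterministic and rejects no step, it cannot guarantee error $O(k^{-p})$ at every iteration $k$ for any $p>5/3$. In contrast, scalar-plus-rank-one metrics attain $O(T^{-2})$ monotonically on smooth convex problems.

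## 1. Introduction

Consider the composite problem

$$
\underset{x\in\mathbf R^n}{\text{minimize}}\quad F(x):=f(x)+g(x), \tag{1}
$$

with $f$ convex and $L$-smooth and $g$ closed and convex. VM-PG takes a forward-backward step in a metric $U^k\succ0$ that may change at every iteration. Algorithm 1 states it in a form that includes line searches.

> **Algorithm 1.** VM-PG with trial steps
>
> **given** $x^0=z^0$, evaluate $f(z^0)$ and $\nabla f(z^0)$
>
> **for** $k=1,\dots,T$
> 1. Choose a metric $U^k$.
> 2. Set $z^k:=\mathbf{prox}_{g,U^k}\big(x^{k-1}-(U^k)^{-1}\nabla f(x^{k-1})\big)$.
> 3. Evaluate $f(z^k)$ and $\nabla f(z^k)$.
> 4. Accept, $x^k:=z^k$, or reject, $x^k:=x^{k-1}$.

Here $\mathbf{prox}_{g,U}(y)$ minimizes $g(x)+\frac12\|x-y\|_U^2$. A diagonal $U^k$ costs $O(n)$ to store and apply, and it preserves the closed form of many proximal mappings.

Park, Dhar, Boyd and Shah (2019) combine a diagonal Barzilai-Borwein (BB) metric with a nonmonotone line search. Their method matches or beats FISTA (Beck & Teboulle, 2009) in most of their experiments, and they report that tuning helps in the others. They leave a fuller comparison with FISTA open.

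The theoretical question behind this comparison is whether *some* choice of diagonal stepsizes can replace momentum. Classical lower bounds cannot decide it, because FISTA attains them. Lower bounds for scalar stepsizes do not apply either. A scalar step is confined to a ray, while a diagonal step can reach an entire orthant.

**Summary of contributions.** We answer the question negatively for convex problems in high dimension, already with $g=0$. Section 2 states the results, which are listed in Table 1. Section 3 constructs the hard functions. They contain many hidden affine pieces that add little to the distance from the solution. A diagonal rule must uncover these pieces to keep its coordinates moving, and each evaluation uncovers only a few.

| Metric | Restriction on the rule | Worst-case error | Result |
|---|---|---|---|
| Diagonal | none | at least $T^{-2}(\log T)^{1/2-o(1)}$ | Theorem 1 |
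| Diagonal | accepted values never exceed $f(x^0)$ | $\Omega(T^{-9/5})$ | Theorem 2 |
| Diagonal | deterministic, no rejections | not $O(k^{-p})$ at all $k$, for $p>5/3$ | Theorem 3 |
| Scalar plus rank one | monotone | $O(T^{-2})$ is attained | Proposition 2 |

*Table 1. Results for $g=0$. The lower bounds need the dimension to grow with $T$.*

### 1.1 Related Work

**Scalar stepsize.** Stepsizes alone can improve on the rate $1/T$. The silver schedule attains $O(T^{-\log_2(1+\sqrt2)})$ (Altschuler & Parrilo, 2025). The closest earlier results are lower bounds for scalar schedules fixed in advance. Ma & Chen (2026) and Ye & Liu (2026) separate such schedules polynomially from $T^{-2}$. Tsai et al. (2026) limit their anytime rate to about $k^{-4/3}$, and Ye & Liu improve this. We do not improve the best exponents for that class. Our bounds cover rules that choose $n$ stepsizes at a time after seeing all previous answers.

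**Diagonal metric.** Per-coordinate stepsizes appear in AdaGrad (Duchi et al., 2011), multidimensional backtracking (Kunstner et al., 2023), online scaling (Gao et al., 2024) and secant updates (Park et al., 2019; Li & Yuan, 2026). These works analyze particular rules, often against the best fixed scaling. Cautious optimizers (Liang et al., 2024) delete the entries of a momentum update whose signs disagree with the gradient. Without weight decay, their updates are also diagonal steps.

**Lower bound techniques.** Smoothed maxima of affine functions are standard hard instances (Guzmán & Nemirovski, 2015). Loginov et al. (2026) use independent exponential offsets and their memorylessness against randomized methods, and Lemma 2 uses the same device. Tsai et al. (2026) bound the length of a step through the guarantee at the next iterate, and the proof of Theorem 3 begins with that idea. The new ingredient here is to reuse one coordinate in many hidden pieces, each of which stops being useful after a short time.

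## 2. Diagonal metric selection

### 2.1 Background and motivation

We take $g=0$ and $x^0=0$. Let $\mathcal F_n(L,R)$ be the class of convex $L$-smooth functions on $\mathbf R^n$ with a minimizer of norm at most $R$. We write $f^\star$ for the minimum value. Logarithms are natural.

**Definition 1.** A *diagonal rule* is an instance of Algorithm 1 with trial points

$$
z^k=x^{k-1}-D^k\nabla f(x^{k-1}),\qquad D^k\text{ diagonal and nonnegative}. \tag{2}
$$

The matrices $D^k$ and the acceptance decisions may be any measurable functions of $n,L,R,T,f^\star$, the evaluations made so far, and a random seed.

The only restriction in (2) is that each coordinate either stays fixed or moves against its current partial derivative. This leaves considerable freedom.

**Proposition 1.** *Let $f$ be convex and $L$-smooth with bounded level sets, and suppose no entry of $\nabla f(x^0)$ is zero. Then two steps with suitable positive diagonal metrics reach a minimizer exactly.*

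These two metrics depend on the solution. The question is whether good metrics can be found from the evaluations that the method makes.

### 2.2 Arbitrary diagonal stepsizes

**Theorem 1.** *There are absolute constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$ and $n\ge T\log^2T$. For every diagonal rule there is $f\in\mathcal F_n(L,R)$ such that, with probability at least $1/2$,*

$$
\min_{k\le T}f(z^k)-f^\star\ \ge\ c\,\frac{LR^2}{T^2}\cdot\frac{\sqrt{\log T}}{(\log\log T)^3}.
$$

Thus no diagonal rule has FISTA's guarantee with any constant. This holds even if the rule knows the horizon, takes arbitrarily long steps and returns its best trial point.

The loss comes from diagonality in high dimension, as the next result shows.

**Proposition 2.** *On $\mathcal F_n(L,R)$, the bound $f(x^T)-f^\star\le 2LR^2/(J(J-1))$ is attained*

1. *with $J=T\ge2$, by a monotone instance of Algorithm 1 whose inverse metrics have the form $\tau I+vv^\top$;*
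2. *with $J=\lfloor T/n\rfloor\ge2$, by a diagonal rule.*

### 2.3 Convergence under line search

**Definition 2.** A rule is *$B$-safeguarded* if its accepted iterates always satisfy

$$
f(x^k)-f^\star\le B\,(f(x^0)-f^\star).
$$

Monotone line searches give $B=1$. So does any nonmonotone search that compares with the largest of several previous values, whatever its memory. This includes the method of Park et al. (2019), when its second starting point is produced by an accepted trial step.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $1\le B\le T$ and $n\ge C_0T$. For every $B$-safeguarded diagonal rule there is $f\in\mathcal F_n(L,R)$ such that, with probability at least $1/2$,*

$$
\min_{k\le T}f(z^k)-f^\star\ \ge\ c\,\frac{LR^2}{B^{1/5}\,T^{9/5}}.
$$

With such a line search, accuracy $\epsilon$ therefore requires $\Omega((LR^2/\epsilon)^{5/9})$ evaluations. FISTA needs $O((LR^2/\epsilon)^{1/2})$.

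Without a line search, the gap is again polynomial if the guarantee must hold at every iteration, as FISTA's does.

**Theorem 3.** *Fix $p>5/3$ and $C>0$. For all sufficiently large $T$ and all $n\ge T^2$, no deterministic diagonal rule that accepts every trial point satisfies*

$$
f(x^k)-f^\star\le C\,LR^2k^{-p}\qquad\text{for all }1\le k\le T\text{ and all }f\in\mathcal F_n(L,R).
$$

**Remark.** The three theorems extend in two ways.

- They hold when $g$ is the indicator of the nonnegative orthant. Our functions have nonnegative minimizers, and a projected diagonal step again has the form (2).
- They hold for block diagonal metrics with a fixed partition, with $n$ replaced by the number of blocks. Place one coordinate of the hard function in each block. Those coordinates then follow (2).

All proofs are in the appendix.

## 3. Construction of hard functions

### 3.1 Properties of a smoothed random maximum

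Let $\varphi=\max_p\ell_p$ be a maximum of finitely many affine *pieces*, and let

$$
\Phi(x)=\min_y\ \varphi(y)+\tfrac12\|y-x\|_2^2 .
$$

The function $\Phi$ is convex and $1$-smooth, with the same minimizers and minimum as $\varphi$. Let $y$ attain the minimum for a given $x$. We call $\lambda(x)=\varphi(y)$ the *level* at $x$, and call $p$ *active* at $x$ if $\ell_p(y)=\lambda(x)$. The point $y$ is characterized by

$$
x-y=\sum_p\theta_p\nabla\ell_p, \tag{3}
$$

where $\theta$ is a probability vector supported on the active pieces. Moreover, $\nabla\Phi(x)=x-y$ and

$$
\varphi(x)-\max_p\|\nabla\ell_p\|_2^2\ \le\ \lambda(x)\ \le\ \Phi(x)\ \le\ \varphi(x). \tag{4}
$$

**The pieces.** The coordinates form $K$ *columns*. Column $j$ has a coordinate $s_j$, coordinates $w_{ji}$ for $1\le i\le N$, and in one example coordinates $v_{jil}$ for $1\le i,l\le N$. Bars, as in $\bar s_j$, denote the corresponding coordinates of $y$. With $N\ge4$ and $\sigma=N^{-1/2}$, we use the following pieces.

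| Name | Piece |
|---|---|
| floor | $-H$ |
| rung $(j,i)$ | $-s_j-w_{ji}-c_{ji}-\xi_{ji}$ |
| forcing piece $(j,i)$ | $-w_{ji}/\sigma-e_{ji}$ |
| gate $(j,i,l)$ | $s_j-Nv_{jil}-e_{ji}-\xi_{jil}$ |
| end piece $j$ | $-s_j-c_{j,N+1}$ |

The constants $H,c,e$ and the random offsets $\xi$ are nonnegative. The minimum value is $-H$, attained at

$$
s_j=H,\qquad w_{ji}=\sigma H,\qquad v_{jil}=2H/N. \tag{5}
$$

All $N$ rungs of a column share $s_j$, and its $w$ coordinates together add only $H^2$ to the squared norm of (5). A diagonal rule can increase $s_j$ only while a rung or the end piece of column $j$ is active. As the level falls, the rule is forced to increase $w_{ji}$, which makes rung $i$ inactive. It must then find another rung. A momentum method can keep moving $s_j$ in the meantime.

**Random offsets.** Each rung or gate $p$ has a *cap* $b_p>0$ and the offset

$$
\xi_p=b_p\min\{E_p/\rho,\,1\},
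$$

where the $E_p$ are independent standard exponential variables and $\rho>0$. We call $p$ *capped* if $\xi_p=b_p$. This has probability $e^{-\rho}$.

Define thresholds and widths by

$$
\begin{aligned}
u_{ji}(x,\lambda)&=1-s_j-\max\{w_{ji},\,\sigma(-\lambda-e_{ji})\}-c_{ji}-\lambda, &\quad \gamma_{ji}&=3,\\
u_{jil}(x,\lambda)&=1+s_j-Nv_{jil}-e_{ji}-\lambda, & \gamma_{jil}&=N^2+2.
\end{aligned}
$$

If there are no forcing pieces, the maximum is replaced by $w_{ji}$. A random piece $p$ is *exposed* at $x$ if $\xi_p\le u_p(x,\lambda(x))$.

**Lemma 1 (Thresholds).** *At every $x$, with $u_p=u_p(x,\lambda(x))$,*

$$
u_p-\xi_p-\gamma_p\ \le\ \ell_p(y)-\lambda(x)\ \le\ u_p-\xi_p .
$$

*In particular, an active random piece is exposed, and $u_p\le\xi_p+\gamma_p$ always holds.*

Now run a deterministic rule on $\Phi$, or on $\Phi$ plus a fixed function. *Query $k$* is the evaluation at $z^k$. The *transcript* lists the pieces exposed at each query together with their offsets.

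Before each query, the analysis chooses a set of *watched* pieces as a function of the transcript so far. A piece is *caught* if it is watched at the query where it is first exposed.

**Lemma 2 (Few pieces per query).** *The transcript before query $k$ determines $z^k$ and all earlier iterates and levels. Let $W$ be a watched set with $\gamma_p\le\gamma$ for $p\in W$. Given that transcript, the expected number of uncapped pieces of $W$ caught at query $k$ is at most*

$$
1+2\gamma\rho\sum_{p\in W}\frac1{b_p}.
$$

### 3.2 Examples of hard functions

**Function I (Theorem 1).** For large $N$, set

$$
K=4^{N+1},\qquad \rho=\log(16N^2),\qquad \Delta=480\rho N^{3/2},\qquad H=K\Delta,
$$

$$
o_j=j\Delta\quad(0\le j<K),\qquad a_i=4^i\Delta,\qquad b_i=\sigma a_i/16 .
$$

Use the floor, rungs, forcing pieces and gates, with $c_{ji}=o_j+b_i$ and $e_{ji}=o_j+a_i$. Rung $(j,i)$ has cap $b_i$, and gate $(j,i,l)$ has cap $a_i$. Let $f=\Phi$. We may take $L=1$ and $R^2=6KH^2$.

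The columns become relevant one after another. The gates charge a rule for skipping many rungs in one long step.

**Function II (Theorem 2).** Set

$$
a=2BN^2,\qquad b=\sigma a/9,\qquad K=\lfloor b\rfloor,\qquad H=Na,\qquad \rho=4 .
$$

Use only the floor and the rungs, with $c_{ji}=2bi$ and cap $b$. Let

$$
f(x)=\Phi(x)+\frac12\sum_{j,i}\big(\sigma(s_j-ia)-w_{ji}\big)_+^2 .
$$

The penalty is $2$-smooth, since $N\sigma^2+1=2$, and it vanishes at (5). We may take $L=3$ and $R^2=2KH^2$. A step that skips rungs makes the penalty too large for the safeguard.

**Function III (Theorem 3).** For a large integer $m$, set

$$
N=m^2,\qquad K=b=m,\qquad a=9m^2,\qquad H=Na,\qquad \rho=\log(4KN).
$$

Use the floor, rungs, forcing pieces and end pieces, with $c_{ji}=2bi$, $e_{ji}=ia$ and cap $b$. Let $f=\Phi$. We add one unused coordinate $v_j$ to each column, and take $L=2$ and $R^2=3KH^2$.

In all three functions, $f^\star=-H$ and the partial derivatives in $w$ and $v$ are nonpositive. Hence no step (2) decreases these coordinates.

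## 4. Conclusion

On high-dimensional convex problems, no selection of diagonal metrics gives VM-PG the worst-case rate of FISTA. Under the usual line searches the gap is polynomial, so tuning the diagonal BB rule cannot close it. A rank-one term in the metric removes the obstruction when $g=0$.

For rules with a known horizon and no safeguard, we prove only a logarithmic gap and do not know whether the true gap is polynomial. We do not claim that the exponents $9/5$ and $5/3$ are sharp. Our functions also rely on partial derivatives that vanish on open sets, so the strongly convex case remains open.

# Appendix

## A. Proofs and Derivations

Rescaling $x$ and $f$ maps diagonal rules to diagonal rules and preserves safeguards. Unused coordinates never move. We may therefore work with the dimensions and the values of $L$ and $R$ from Section 3.2.

These quantities and $f^\star$ do not depend on the offsets. For Theorems 1 and 2, we fix the seed and prove the bound with probability at least $1/2$ over the offsets. Averaging then gives one choice of offsets for which it holds with probability at least $1/2$ over the seed.

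Every iterate $x^k$ is one of $z^0,\dots,z^k$. By Lemma 1, a random piece that is active at $x^k$ has thus been exposed by query $k$. We also use the *depth*

$$
\omega^{-1}=0,\qquad \omega^k=\max\{\omega^{k-1},-\lambda(x^k)\}.
$$

### A.1 Proofs for Lemmas 1 & 2

**Proof of Lemma 1.** Every piece has a coefficient in $[-1,1]$ on $s_j$, so (3) gives $|\bar s_j-s_j|\le1$. For a gate, (3) also gives $v_{jil}\le\bar v_{jil}\le v_{jil}+N$. This proves the inequalities for gates.

For a rung, let $\hat w$ be the maximum in the definition of $u_{ji}$. We have $\bar w_{ji}\ge w_{ji}$, and the forcing piece, if present, is at most $\lambda$ at $y$. Hence $\bar w_{ji}\ge\hat w$.

If the forcing piece is active, then $\bar w_{ji}=\sigma(-\lambda-e_{ji})\le\hat w$. Otherwise (3) gives $\bar w_{ji}\le w_{ji}+1$. Thus $\hat w\le\bar w_{ji}\le\hat w+1$, which proves the inequalities for rungs.

The two consequences follow because $\ell_p(y)\le\lambda$, with equality for active pieces. ∎

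**Proof of Lemma 2.** Unexposed random pieces are inactive, so deleting them changes neither $y$ nor $\lambda$. By induction, the transcript determines all earlier levels and answers, and hence $z^k$.

For a piece $p$ not yet exposed, let $t_p=\max_{r<k}u_p(z^r,\lambda(z^r))$, with $t_p=-\infty$ if $k=0$. The transcript implies $\xi_p>t_p$.

Conversely, replace the offsets of these pieces by any values exceeding their $t_p$. By Lemma 1, the pieces remain below the level at every earlier query. So (3) holds with the same $y$ and $\theta$, and by induction the transcript is unchanged.

The offsets consistent with a transcript therefore form a product set. Given the transcript, the unexposed offsets are independent, each conditioned on $\xi_p>t_p$. By memorylessness, each has density at most $\rho/b_p$ on $[0,b_p)$.

Remove the previously exposed pieces from $W$. The function $u_p(z^k,\cdot)$ is continuous and piecewise linear, with slopes in $[-1,-\frac12]$. Define $\tau_p$ by $u_p(z^k,\tau_p)=\xi_p$, and write $\lambda=\lambda(z^k)$. Then $p$ is exposed exactly when $\tau_p\ge\lambda$, and Lemma 1 gives $\tau_p\le\lambda+2\gamma$.

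Let $M_p$ be the largest $\tau_q$ among the uncapped $q\in W\setminus\{p\}$, or $-\infty$ if there is none. At most one uncapped $p$ has $\tau_p>M_p$. Every other uncapped exposed $p$ satisfies

$$
M_p-2\gamma\le\lambda\le\tau_p\le M_p .
$$

This places $\xi_p$ in an interval of length at most $2\gamma$ that depends only on the other offsets. The probability that $p$ is uncapped and $\xi_p$ lies in this interval is at most $2\gamma\rho/b_p$. Summing over $p$ proves the lemma. ∎

### A.2 Proof for Theorem 1

We use Function I and set $d=\lceil2\log N\rceil$.

**Lemma 3.** *For every $k$, $-\lambda(z^k)<\omega^{k-1}+2\Delta$. Every piece exposed at query $k$ belongs to a column with $o_j<\omega^{k-1}+2\Delta$.*

**Proof.** Suppose all coordinates of column $j$ vanish at $x$ and $-\lambda(x)\le o_j$. Its thresholds are then negative, since $a_i>b_i>1$, and its forcing pieces lie below the level. So the column has no exposed or active piece at $x$. By induction, every column with $o_j\ge\omega^{k-1}$ vanishes at $z^k$.

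If there is no such column, then $\omega^{k-1}>H-\Delta$, and the first claim follows from $\lambda\ge-H$.

Otherwise the first such column has $o_j<\omega^{k-1}+\Delta$. Put $\alpha=-\lambda(z^k)-o_j$. The inequality $u_{j1}\le b_1+3$ reads

$$
\alpha-\sigma(\alpha-a_1)_+\le2b_1+2=\sigma\Delta/2+2<\Delta .
$$

The left side is increasing in $\alpha$ and equals $\Delta$ at $\alpha=\Delta$. Hence $\alpha<\Delta$, which proves the first claim.

A column with $o_j\ge\omega^{k-1}+2\Delta$ therefore vanishes at $z^k$ and has $-\lambda(z^k)\le o_j$. It has no exposed piece. ∎

At query $k$, we watch

- rung $(j,i)$ if $-2\Delta<\omega^{k-1}-o_j<a_{i+1}$;
- gate $(j,i,l)$, for $i>d$, if $-2\Delta<\omega^{k-1}-o_j<a_{i-d}$.

For each $i$, at most $5\cdot4^i$ rungs and $2N\cdot4^{i-d}$ gates are watched. Applied separately to rungs and gates, Lemma 2 gives the bounds

$$
1+6\rho\,\frac{80N}{\sigma\Delta}=2,\qquad 1+4N^2\rho\,\frac{2N^2}{4^d\Delta}\le2 .
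$$

Thus at most $4(T+1)$ uncapped pieces are caught in expectation.

**Lemma 4.** *If $\omega^T\ge o_j+a_N$, then at least $M:=\lfloor N/(d+3)\rfloor$ pieces of column $j$ are caught.*

**Proof.** We drop the index $j$ from the coordinates and put $\alpha^k=-\lambda(x^k)-o_j$. Let $k_t$ be the first $k$ with $\alpha^k\ge a_t$, or $\infty$ if there is none. Lemma 3 gives $k_1<\dots<k_N\le T$. It also shows that rung $t$ is caught if it is exposed by query $k_{t+1}$. Likewise, a gate with index $t+d$ is caught if it is exposed by query $k_t$.

Fix $1\le i\le N-d-2$. We claim that either all $N$ gates with index $i+d$ are caught, or some rung with index in $[i,i+d+2]$ is caught. Applying the claim to $M$ disjoint intervals proves the lemma. Suppose both alternatives fail.

Let $t\in[i,i+d+2]$ and $k<k_t$. Rung $t$ is inactive at $x^0,\dots,x^k$. So is its forcing piece, whose activity requires $\alpha\ge a_t$. Hence $\bar w_t=0$ at $x^k$. Since rung $t$ is at most the level,

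$$
\bar s\ge\alpha^k-2b_t\qquad\text{at }x^k. \tag{6}
$$

Some gate with index $i+d$ is inactive at $x^0,\dots,x^{k_i}$, so its coordinate has $\bar v=0$ at $x^{k_i}$. This gate is at most the level, which gives

$$
\bar s\le2a_{i+d}-\alpha^{k_i}\le 2a_{i+d}\qquad\text{at }x^{k_i}.
$$

On the other hand, (6) with $t=i+d+2$ gives

$$
\bar s\ge4a_{i+d}-2\sigma a_{i+d}\ge3a_{i+d}\qquad\text{at }x^{k_{i+d+1}}.
$$

Since $|\bar s-s|\le1$, the coordinate $s$ increases from $x^k$ to $x^{k+1}$ for some $k\in[k_i,k_{i+d+1})$. By (2) and (3), some rung $r$ of the column is active at $x^k$.

Choose $t\in[i,i+d]$ with $k_t\le k<k_{t+1}$. Activity means $\bar s+\bar w_r+b_r+\xi_r=\alpha^k$. Together with (6) for rung $t+1$, this gives

$$
\bar w_r+b_r\le2b_{t+1}=\sigma a_t/2\qquad\text{at }x^k. \tag{7}
$$

In particular, $r\le t+1$.

Suppose $r\le t-1$. Forcing piece $r$ is at most the level at $x^{k_t}$, so there $\bar w_r\ge\sigma(a_t-a_r)\ge\frac34\sigma a_t$. By (3), $w_r\ge\bar w_r-1/\sigma$, and $w_r$ never decreases. Since $a_t>4N$, at $x^k$ we have

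$$
\bar w_r\ge\tfrac34\sigma a_t-1/\sigma>\sigma a_t/2 .
$$

This contradicts (7).

Hence $r\in\{t,t+1\}$. This rung is exposed by query $k<k_{t+1}$, so it is caught, a contradiction. ∎

**Proof of Theorem 1.** Choose the least $N\ge100$ with $4^NM\ge32(T+1)$. For large $T$, we have $N=\Theta(\log T)$ and $K=O(T\log N/N)$. The dimension $K(1+N+N^2)$ is then at most $T\log^2T$.

A column contains a capped piece with probability at most $(N+N^2)e^{-\rho}\le1/8$. By Markov's inequality, each of the following events has probability at least $3/4$:

- at least half of the first $4^N$ columns contain no capped piece;
- fewer than $4^NM/2$ uncapped pieces are caught.

Assume both, and suppose $f(z^k)\le-3H/4$ for some $k\le T$. By (4) and Lemma 3, $\omega^T\ge3H/4-2\Delta\ge H/2$. Each of the first $4^N$ columns has $o_j+a_N\le H/2$, so Lemma 4 applies to it. At least $4^NM/2$ uncapped pieces are then caught, a contradiction.

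With probability at least $1/2$, the error therefore exceeds $H/4=LR^2/(24KH)$ at every query. The theorem follows from

$$
KH=K^2\Delta=O\!\left(\frac{T^2\log^3N}{\sqrt N}\right).\qquad∎
$$

### A.3 Proof for Theorem 2

We use Function II, with $N$ the least multiple of $6$ such that $BN^{5/2}\ge10^5T$. Since $B\le T$, we have $100\le N\le106(T/B)^{2/5}$ and $b>3$.

We have $f(0)\le0$ and $\Phi\ge-H$. The safeguard thus bounds the penalty by $BH=\frac12(\sigma a)^2$ at every accepted iterate. At any point where the penalty is at most $BH$,

$$
w_{ji}\ge\sigma\big(s_j-(i+1)a\big)\qquad\text{for all }j,i. \tag{8}
$$

Fix a column and drop its index. Let $m(x)$ be the least $i$ with $w_i=0$, or $N+1$ if there is none. Put $m^k=m(x^k)$ and $m^{-1}=1$.

Let $x$ be a query point with $m=m(x)\le N$. By Lemma 1,

$$
u_t=u_m-w_t+2b(m-t)\le b+3-w_t+2b(m-t).
$$

An exposed rung has $u_t\ge0$. Hence every rung $t$ exposed at $x$ satisfies

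$$
t\le m,\qquad w_t\le2b(m-t+1). \tag{9}
$$

At an accepted iterate with $m\le N$, inequality (8) gives $s\le(m+1)a$. Together with (9), this shows that $\partial f/\partial w_i=0$ for $i>m$. By induction, $w_i=0$ at $x^k$ for all $i\ge m^k$, and

$$
m^{k-1}\le m(z^k)\le m^{k-1}+1. \tag{10}
$$

At query $k$, we watch the rungs $m^{k-1}-2,\dots,m^{k-1}+1$ of each column. By Lemma 2, at most $1+24\cdot4K/b\le97$ uncapped rungs are caught per query in expectation.

**Lemma 5.** *If $3\le i<m^T$, then one of the rungs $i-2,i-1,i$ of the column is caught.*

**Proof.** It suffices to find an iterate $x^k$ with $m^k\le i$ at which a rung $t\in[i-2,i]$ is active. Indeed, that rung is first exposed at some query $k'\le k$. By (9) and (10), $m^{k'-1}-2\le t\le m^{k'-1}+1$, so it is watched then.

For $r\in\{i-1,i\}$, let $k(r)$ be the last $k$ with $m^k=r$. It exists by (10). The next step increases $w_r$ from zero. So at $x^{k(r)}$, either rung $r$ is active or $s>ra$. In the first case we are done. We may therefore assume the second case for both values of $r$.

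By (8), $(i-1)a<s\le ia$ at $x^{k(i-1)}$, whereas $s>ia$ at $x^{k(i)}$. So $s$ increases from $x^k$ to $x^{k+1}$ for some $k\in[k(i-1),k(i))$. The penalty has a nonnegative partial derivative in $s$. Hence some rung $t$ is active at $x^k$, and $t\le m^k\le i$.

Apply (8) at $x^{k(i-1)}$ and (9) at $x^k$. Since $w_t$ never decreases and $\sigma a=9b$, at $x^k$ we get

$$
9b(i-t-2)\le w_t\le2b(i-t+1).
$$

Thus $7(i-t)\le20$, so $t\ge i-2$. ∎

**Proof of Theorem 2.** In each column, split the rungs $1,\dots,N/2$ into consecutive triples. There are $KN/6$ triples, and each contains a capped rung with probability at most $3e^{-4}<1/8$. Also,

$$
KN\ge BN^{5/2}/9\ge48\cdot97\,(T+1).
$$

By Markov's inequality, with probability at least $1/2$, at least half of the triples contain no capped rung and fewer than $KN/12$ uncapped rungs are caught. Assume this event.

Suppose $f(z^k)\le-3H/4$ for some $k\le T$. The penalty at $z^k$ is then at most $H/4$, so (8) holds there. In any column with $m=m(z^k)\le N$, the inequality $u_m\le b+3$ gives

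$$
\tfrac34Na\le-\lambda(z^k)\le s+2b(m+1)\le\tfrac54(m+1)a .
$$

By (10), every column has $m^T\ge3N/5-2>N/2$. Lemma 5 gives a caught rung in every triple. At least $KN/12$ of these rungs are uncapped, a contradiction.

The error therefore exceeds $H/4=LR^2/(24KH)$ at every query, and

$$
KH\le\tfrac49B^2N^{9/2}=O(B^{1/5}T^{9/5}).
$$

The dimension is $K(N+1)=O(T)$. ∎

### A.4 Proof for Theorem 3

Suppose a rule has the stated guarantee. We may assume $p<2$. Fix $\beta$ with $5/p<\beta<3$, and use Function III with $m=\lceil T^{1/\beta}\rceil$. For large $T$, its dimension $K(N+2)$ is at most $T^2$.

All coefficients of all pieces are nonpositive. Hence $y\ge x$, the iterates are coordinatewise nondecreasing, and $\varphi(x^k)$ is nonincreasing. Note that $1/\sigma=b$, $\sigma a=9b$ and $b+N\le a$.

**Lemma 6.** *For every choice of offsets and every $k<T$,*

$$
\|s^{k+1}-s^k\|_2\le\delta_k:=\sqrt{2CL}\,R\,(k+1)^{-p/2}.
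$$

**Proof.** Add $\frac12\sum_j(s_j-s_j^k-v_j)_+^2$ to $f$. The new function belongs to $\mathcal F_n(L,R)$ and has the same minimum, attained at (5) with $v_j=H$.

The added term and its gradient vanish at $x^0,\dots,x^k$, so the rule produces the same $x^{k+1}$. Its error there is at least $\frac12\|s^{k+1}-s^k\|_2^2$. The assumed guarantee gives the claim. ∎

The guarantee also gives $f(x^T)+H=O(Hm^5/T^p)=o(H)$. So there is a first $\tau\le T$ with $-\lambda(x^\tau)\ge3H/4$. The end pieces are at most this level, which gives

$$
s_j^\tau\ge3H/4-2b(N+1)-1\ge H/2\qquad\text{for all }j. \tag{11}
$$

Define the *stage* $i_k=\lfloor\omega^k/a\rfloor+1$. For $k<\tau$, we have $i_k\le N$. Forcing pieces with index at least $i_k$ are inactive at $x^0,\dots,x^k$.

Let $\varphi^0$ be $\varphi$ with all offsets set to zero. Before query $k$, the transcript determines

$$
\hat\imath=\big\lfloor\max\{\omega^{k-1},-\varphi^0(x^k)\}/a\big\rfloor+1 .
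$$

By (4), $\varphi^0-b-N\le\lambda\le\varphi^0$, so $i_k\in\{\hat\imath,\hat\imath+1\}$. In each column, we watch the rungs $\hat\imath-1,\hat\imath,\hat\imath+1$ and the least rung $t\ge\hat\imath+2$ with $w_t=0$ at $x^k$, whenever these exist. By Lemma 2, at most $1+24\rho$ uncapped rungs are caught per query in expectation.

Every rung $t\ge i_k-1$ that is first exposed at query $k$ is caught. This is clear for $t\le\hat\imath+1$. For larger $t$, neither the rung nor its forcing piece was active earlier, so $w_t=0$. If a smaller $t'\ge\hat\imath+2$ also had $w_{t'}=0$, then $u_t\le u_{t'}-2b\le3-b<0$, and $t$ would not be exposed.

**Lemma 7.** *If $k<\tau$ and $s_j^{k+1}>s_j^k$, then rung $i_k-1$ or rung $i_k$ of column $j$ is caught by query $k$.*

**Proof.** Write $i=i_k$. Stages never decrease, so it suffices to show that one of these two rungs is exposed by query $k$. Suppose rung $i$ is not. Then $\bar w_i=0$ at $x^k$.

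Since $s_j$ increases, some rung or the end piece of column $j$ is active at $x^k$. At $y$, the end piece lies below rung $i$, so the active piece is a rung $t$. Comparing it with rung $i$ gives $\bar w_t+2bt\le2bi+b$. In particular, $t\le i$.

Now apply forcing piece $t$ at the iterate that attains $\omega^k\ge(i-1)a$. As in Lemma 4, this gives $\bar w_t\ge\sigma a(i-1-t)-1/\sigma$ at $x^k$. Thus

$$
9(i-1-t)-1\le2(i-t)+1,
$$

so $t\ge i-1$. Rung $t$ is active, hence exposed. ∎

**Proof of Theorem 3.** Call a column and a stage a *busy pair* if $s_j^{k+1}>s_j^k$ for some $k<\tau$ in that stage. Let $k'\le k''$ be the first and last such indices for a busy pair $(j,i)$. Let $V_j$ be the maximum of the rungs and the end piece of column $j$.

By (4) and the monotonicity of $\varphi(x^k)$,

$$
V_j(x^{k'})\le\varphi(x^{k'})\le-(i-1)a+N .
$$

One of the pieces of $V_j$ is active at $x^{k''}$, and $y\ge x^{k''}$. Hence

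$$
V_j(x^{k''})\ge\lambda(x^{k''})>-ia .
$$

The function $V_j$ falls by at least the increase in $s_j$, so $s_j^{k''}-s_j^{k'}\le2a$. By Lemma 6, the total increase of $s_j$ in this stage is at most $2a+\delta_{k''}$.

Let $n_k$ be the number of busy pairs with $k''=k$, and let $X_k$ be the number of rungs caught at query $k$. In Lemma 7, each rung serves at most two stages. Therefore $\sum_{r\le k}n_r\le2\sum_{r\le k}X_r$ for all $k$. Since $\delta_k$ is decreasing, (11) and summation by parts give

$$
\frac{KH}{2}\le\sum_{k<T}n_k(2a+\delta_k)\le2\sum_{k<T}X_k(2a+\delta_k).
$$

No rung is capped with probability at least $3/4$. By Markov's inequality, some choice of offsets has no capped rung and makes the right side $O\big(\rho\,(Ta+RT^{1-p/2})\big)$.

Divide by $KH$, and use $T\le m^\beta$ and $1-p/2<1/6$. We obtain

$$
1=O\big((m^{\beta-3}+m^{\beta/6-1/2})\log m\big).
$$

Since $\beta<3$, this is false for large $m$. ∎

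## B. Additional Results

### B.1 Two diagonal steps

**Proof of Proposition 1.** The argument uses a logarithmic barrier, as in the construction of a central path. Let $x^\star$ be a minimizer and $\varepsilon_i=-\operatorname{sign}\partial_if(x^0)$. For $t>0$, minimize

$$
f(x)-t\sum_i\log\big(\varepsilon_i(x_i-x_i^\star)\big)
$$

over the open orthant on which it is defined. A convex function with bounded level sets grows at least linearly, so a minimizer $x$ exists. It satisfies $(x_i-x_i^\star)\,\partial_if(x)=t$ for every $i$.

By cocoercivity, $\|\nabla f(x)\|_2^2\le L\langle\nabla f(x),x-x^\star\rangle=Lnt$. Hence $\varepsilon_i(x_i-x_i^\star)\ge\sqrt{t/(Ln)}$.

For large $t$, every $x_i-x_i^0$ thus has sign $\varepsilon_i$, and one positive diagonal step goes from $x^0$ to $x$. The stepsizes $(x_i-x_i^\star)^2/t$ then lead from $x$ to $x^\star$. ∎

### B.2 Acceleration with a rank-one term or in fixed dimension

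**Proof of Proposition 2.** We use Nesterov's potential argument with a relaxed coupling condition, in the spirit of Nesterov et al. (2021). Say that $\zeta$ *serves* a target $\hat x$ if $\langle\nabla f(\zeta),\hat x-\zeta\rangle\ge0$. By convexity, this implies $f(\zeta)\le f(\hat x)$.

Set $p^0=q^0=0$, $h_t=(t+1)/(2L)$ and $A_t=t(t+1)/(4L)$. Then $A_{t+1}=A_t+h_t\ge Lh_t^2$. In round $t$, find a point $\zeta$ that serves

$$
\hat x^t=(A_tp^t+h_tq^t)/A_{t+1}.
$$

With $G=\nabla f(\zeta)$, put $p^{t+1}=\zeta-G/L$ and $q^{t+1}=q^t-h_tG$. Convexity gives

$$
\begin{aligned}
A_{t+1}f(\zeta)-A_tf(p^t)-h_tf^\star
&\le A_{t+1}\langle G,\zeta-\hat x^t\rangle+h_t\langle G,q^t-x^\star\rangle\\
&\le\tfrac12\|q^t-x^\star\|_2^2-\tfrac12\|q^{t+1}-x^\star\|_2^2+\tfrac12h_t^2\|G\|_2^2 .
\end{aligned}
$$

Since $f(p^{t+1})\le f(\zeta)-\|G\|_2^2/(2L)$, the quantity $A_t(f(p^t)-f^\star)+\frac12\|q^t-x^\star\|_2^2$ is nonincreasing.

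After $J-1$ rounds, serve the final target $p^{J-1}$. The resulting point has error at most $2LR^2/(J(J-1))$. It remains to serve each of these $J$ targets from the current iterate $x$.

*Scalar plus rank one.* If $x$ serves $\hat x$, use $x$. Otherwise write $G=\nabla f(x)$, and choose $\tau>0$ so small that $r=x-\hat x-\tau G$ has $\langle r,G\rangle>0$. The inverse metric $\tau I+rr^\top/\langle r,G\rangle$ produces the trial point $\hat x$, which serves itself. Accept it exactly when it lowers $f$. Each target costs at most one trial, and the last iterate is at least as good as the point serving the final target.

*Diagonal.* While $x$ does not serve $\hat x$, move every coordinate with $\partial_if(x)(\hat x_i-x_i)<0$ to $\hat x_i$, and accept. This is a step of the form (2). It places at least one more coordinate at its target value, where that coordinate stays until the target changes. Each target therefore costs at most $n$ steps. ∎
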